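# A simple randomized $O(\sqrt{\log n})$-approximation for the minimum linear arrangement problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that weighted minimum linear arrangement has a randomized $O(\sqrt{\log n})$-approximation running in expected polynomial time. This implies the $O(\sqrt{\log n}\log\log n)$ bound of Feige and Lee, and matches the ratio recently obtained by Janfaza and Qaempanah. Unlike their proofs, ours does not use the structure theorem of Arora, Rao, and Vazirani.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n\ge 2$ vertices with edge weights $w:E\to\mathbb R_+$. The *minimum linear arrangement* (MLA) problem asks for a bijection $\pi:V\to\{1,\dots,n\}$ that minimizes
$$\operatorname{cost}(\pi)=\sum_{uv\in E}w(u,v)\,|\pi(u)-\pi(v)|.$$

Rao and Richa [11] approximated this NP-hard problem within $O(\log n)$. Feige and Lee [6], and independently Charikar, Hajiaghayi, Karloff, and Rao [4], reached $O(\sqrt{\log n}\log\log n)$. They combined the charging argument of [11] with the structure theorem of Arora, Rao, and Vazirani [3], whose proof uses chaining and concentration of measure. Recently Janfaza and Qaempanah [8] obtained $O(\sqrt{\log n})$, with a deterministic algorithm. They relax arrangements to tournaments, find a good tournament using the Min UnCut algorithm of Agarwal, Charikar, Makarychev, and Makarychev [1], and order it by QuickSort. The algorithm of [1] again rests on the structure theorem.

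In this note we keep the tournament relaxation of [8] and prove both rounding steps directly, obtaining a randomized $O(\sqrt{\log n})$-approximation. The main new point is that random hyperplane rounding, carried out in a suitable norm, loses only $O(\sqrt{\log n})$. Its analysis needs the triangle inequality, a union bound, and a bound on the one-dimensional Gaussian density, and it replaces both [3] and [1]. The tournament is then ordered using one uncrossing inequality. The only algorithmic result that we assume is that semidefinite programs can be solved approximately in polynomial time.

## 2 The algorithm

A *tournament* $T$ on $V$ contains exactly one of the arcs $u\to v$ and $v\to u$ for each pair of distinct vertices. Following Pelsmajer, Schaefer, and Štefankovič [10], define
$$\Phi(T)=\sum_{uv\in E}w(u,v)\Big(1+\#\{z\ne u,v:\ \text{exactly one of } u\to z,\ v\to z \text{ holds}\}\Big).$$
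An arrangement $\pi$ corresponds to the transitive tournament with $u\to v$ whenever $\pi(u)<\pi(v)$. In that case the vertices $z$ being counted are those between $u$ and $v$, so $\Phi(T)=\operatorname{cost}(\pi)$.

For unit vectors $x,y$, write $d(x,y)=\frac14\|x-y\|_2^2=\frac12(1-\langle x,y\rangle)$. We use the semidefinite program (SDP) of [1], applied to the pair variables of [8]. It has a unit vector $x_{uv}$ for each ordered pair of distinct vertices, and it minimizes
$$W=\sum_{uv\in E}w(u,v)\Big(1+\sum_{z\ne u,v}d(x_{uz},x_{vz})\Big)$$
under the following constraints.

1. For all distinct $u,v\in V$, we have $x_{vu}=-x_{uv}$.
2. The function $d$ satisfies the triangle inequality on $X=\{x_{uv}:u\ne v\}$.

To see that this is a relaxation, take an arrangement $\pi$ and a unit vector $e$. Put $x_{uv}=e$ if $\pi(u)<\pi(v)$, and $x_{uv}=-e$ otherwise. Both constraints hold, and $W=\operatorname{cost}(\pi)$. The program has polynomial size, so in polynomial time we can find a feasible solution whose value $W$ is at most twice the cost of an optimal arrangement.

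We will round the vectors to a tournament, and the tournament to an arrangement. The second step loses nothing. This was conjectured in [10] and proved in [8], where an independent proof of the inequality by Denktaş [5] is also reported. We give a short proof in Section 3.

**Theorem 2.1** ([8]). *Given $G$, $w$, and a tournament $T$ on $V$, one can find in polynomial time an arrangement $\pi$ with $\operatorname{cost}(\pi)\le\Phi(T)$.*

The next theorem provides the first step. Its guarantee is essentially that of [1]; our contribution is the rounding rule and its analysis.

**Theorem 2.2.** *Let $X=-X$ be a set of $m$ unit vectors in $\mathbb R^k$ on which $d$ satisfies the triangle inequality. In expected polynomial time one can sample a map $\sigma:X\to\{-1,1\}$ such that, for all $x,x'\in X$, we have $\sigma(-x)=-\sigma(x)$ and*
$$\Pr[\sigma(x)\ne\sigma(x')]\le 40\sqrt{\ln(2m)}\cdot d(x,x').$$

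*Proof.* For $h\in\mathbb R^k$, define
$$\|h\|_X=\max_{y\in X}\langle h,y\rangle .$$
This is a seminorm because $X=-X$. For $x,x'\in X$ we have $\|x\|_X=1$ and, by the triangle inequality for $d$,
$$\|x-x'\|_X=\max_{y\in X}2\big(d(x',y)-d(x,y)\big)\le 2d(x,x'). \tag{1}$$

Call $h$ *small* if $\|h\|_X\le\frac14$. Let $g\in\mathbb R^k$ have independent centered Gaussian coordinates of variance $s^2=1/(32\ln(2m))$. For each $y\in X$,
$$\Pr\big[\langle g,y\rangle>\tfrac14\big]\le e^{-1/(32s^2)}=\frac1{2m},$$
so $g$ is small with probability at least $\frac12$. The algorithm resamples $g$ until it is small, and outputs
$$\sigma(x)=\operatorname{sign}f_g(x),\qquad\text{where}\quad f_g(x)=\|x+g\|_X-\|x-g\|_X .$$

Fix $x\in X$. We show that $f_g(x)$ is rarely close to zero, because it grows steadily as $g$ moves in the direction $x$. Let $h$ be small and $t\ge0$. Since $(1+t)(x+h)=(x+h+tx)+th$, the triangle inequality for the seminorm gives
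$$\|x+h+tx\|_X-\|x+h\|_X\ \ge\ t\big(\|x+h\|_X-\|h\|_X\big)\ \ge\ t\big(1-2\|h\|_X\big)\ \ge\ \frac t2 .$$
Suppose that $g$ and $g'=g+tx$ are both small. Taking $h=g$ and then $h=-g'$, we obtain
$$f_{g'}(x)-f_g(x)=\big(\|x+g'\|_X-\|x+g\|_X\big)+\big(\|x-g\|_X-\|x-g'\|_X\big)\ \ge\ t .$$
Hence, for any $\delta\ge0$ and any line parallel to $x$, the small vectors $g$ on that line with $|f_g(x)|\le\delta$ lie in a segment of length $2\delta$.

Before we condition on smallness, $\langle g,x\rangle$ is independent of the component of $g$ orthogonal to $x$, and its density is at most $1/(s\sqrt{2\pi})$. Conditioning at most doubles probabilities, so
$$\Pr\big[\,|f_g(x)|\le\delta\ \big|\ g\text{ is small}\,\big]\ \le\ 2\cdot\frac{2\delta}{s\sqrt{2\pi}}\ \le\ 10\,\delta\sqrt{\ln(2m)}. \tag{2}$$

Taking $\delta=0$ shows that $\sigma$ is almost surely well defined. Since $f_g(-x)=-f_g(x)$, we have $\sigma(-x)=-\sigma(x)$. Finally, if $\sigma(x)\ne\sigma(x')$, then by (1),
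$$|f_g(x)|\le|f_g(x)-f_g(x')|\le2\|x-x'\|_X\le4d(x,x').$$
Applying (2) with $\delta=4d(x,x')$ completes the proof. $\square$

With the Euclidean norm in place of $\|\cdot\|_X$, the sign of $f_g(x)$ would be that of $\langle g,x\rangle$, which is the rule of Goemans and Williamson [7]. Note also that $\|x+g\|_X-1=\max_{y\in X}(\langle g,y\rangle-2d(x,y))$ is McShane's Lipschitz envelope of a Gaussian projection. Maxima of Gaussian projections over neighborhoods are central to Rothvoss's exposition [12] of [3], and Mendel [9] combines Gaussian projections with McShane's extension to prove a Lipschitz extension theorem.

The two theorems together give the approximation ratio.

**Theorem 2.3.** *There is a randomized algorithm that, for every $n$-vertex graph with nonnegative edge weights, runs in expected polynomial time and outputs an arrangement whose cost is $O(\sqrt{\log n})$ times the optimum.*

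*Proof.* Solve the SDP and apply Theorem 2.2 to $X$, which has at most $n^2$ elements. Put $u\to v$ if $\sigma(x_{uv})=1$. This defines a tournament $T$, because $\sigma(x_{vu})=-\sigma(x_{uv})$.

Let $\alpha=40\sqrt{\ln(2n^2)}\ge1$. For distinct $u,v,z$, the probability that exactly one of $u\to z$ and $v\to z$ holds is at most $\alpha\, d(x_{uz},x_{vz})$. Therefore $\mathbb E\,\Phi(T)\le\alpha W$. Resample $T$ until $\Phi(T)\le2\alpha W$; by Markov's inequality this takes at most two trials in expectation. Theorem 2.1 now gives an arrangement of cost at most $2\alpha W$, which is at most $4\alpha$ times the optimum. $\square$

As is customary, we have described the rounding in real arithmetic. By (2), an error of $\eta$ in computing $f_g(x)$ changes its sign with probability $O(\eta\sqrt{\log n})$, so inverse-polynomial accuracy suffices. Our relaxation differs from the spreading metric relaxation of [4, 6], and we make no claim about the integrality gap of the latter.

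## 3 Proof of Theorem 2.1

Like [8], we use the QuickSort partition of Ailon, Charikar, and Newman [2]. Where [8] runs two inductions to track expected ranks and expected distances, we show by uncrossing that some single pivot does not increase $\Phi$. The proof in [5], which we know only through its description in [8], also proceeds one pivot at a time.

For a tournament $T$ on $V$, let $A_z=\{u:u\to z\}$. For a set function $c:2^V\to\mathbb R$, define
$$\Phi_c(T)=\sum_{z\in V}c(A_z).$$
If $c(A)$ is the total weight of the edges with exactly one endpoint in $A$, then $\Phi_c=\Phi$. Indeed, an edge $uv$ is cut by exactly one of $A_u$ and $A_v$. For $z\neq u,v$, it is cut by $A_z$ precisely when exactly one of $u\to z$ and $v\to z$ holds. The cut function is also *submodular*, as one checks edge by edge:
$$c(A\cup B)+c(A\cap B)\le c(A)+c(B).$$
So Theorem 2.1 is a special case of the following.

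**Proposition 3.1.** *Given a submodular function $c:2^V\to\mathbb R$ and a tournament $T$ on $V$, one can find a transitive tournament $T'$ on $V$ with $\Phi_c(T')\le\Phi_c(T)$, using polynomial time and $O(|V|^3)$ evaluations of $c$.*

*Proof.* We use induction on $|V|$, the case $|V|\le1$ being trivial. A pivot $p\in V$ splits the other vertices into $L=A_p$ and $R=\{z:p\to z\}$. Let $T^p$ be obtained from $T$ by directing every arc between $L$ and $R$ from $L$ to $R$. The set of in-neighbors of $z$ in $T^p$ is
$$A_z^p=\begin{cases}A_z\cap A_p&\text{if }z\to p,\\ A_p&\text{if }z=p,\\ A_z\cup A_p&\text{if }p\to z.\end{cases}$$
Thus, for all $p$ and $z$, the two sets $A_z^p$ and $A_p^z$ are the union and the intersection of $A_z$ and $A_p$, in some order. By submodularity,
$$c(A_z^p)+c(A_p^z)\le c(A_z)+c(A_p).$$
Summing over all $(p,z)\in V\times V$ and dividing by two gives $\sum_p\Phi_c(T^p)\le|V|\,\Phi_c(T)$. By trying every pivot, we therefore find one with $\Phi_c(T^p)\le\Phi_c(T)$.

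Fix this pivot. The function $c'(B)=c(B\cup L\cup\{p\})$ is submodular on subsets of $R$, and
$$\Phi_c(T^p)=\Phi_c(T[L])+c(L)+\Phi_{c'}(T[R]),$$
where $T[L]$ and $T[R]$ are the induced tournaments. This identity remains valid if we change the arcs inside $L$ and inside $R$. By induction, we can replace $T[L]$ and $T[R]$ by transitive tournaments without increasing the first or the third term. The result is a transitive tournament $T'$, which lists $L$, then $p$, then $R$, and satisfies $\Phi_c(T')\le\Phi_c(T)$.

Each nontrivial recursive call makes $O(|V|^2)$ evaluations and removes one pivot, so there are $O(|V|^3)$ evaluations in total. $\square$
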